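\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Ass}{Assumption}

\begin{document}
\title[Optimal Bernstein-type inequalities]{Optimal Bernstein-type inequalities for suprema of random processes in finite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z$ be the supremum of a process, not assumed to be linear, indexed by a subset of a $D$-dimensional normed space. Under a Bernstein condition on the increments, Baraud proved that $Z$ exceeds $\kappa(v\sqrt{D+x}+b(D+x))$ with probability at most $e^{-x}$, where $\kappa=18$. We first keep his assumptions. We lower $\kappa$ to $3.5$ and, for $D\ge3$, determine the largest possible tail of $Z$ at every level, up to a factor $C^D$. The resulting threshold can be smaller than Baraud's by an arbitrarily large factor. We then consider convex index sets in a Euclidean space. There the best constant is exactly $\kappa=2$, and we give in closed form a threshold which is asymptotically optimal as $D$ grows.
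\end{abstract}
\maketitle

\section{Introduction}

\subsection{What is proved here?}
Our starting point is Theorem~2 of Baraud (2010).

\begin{thm}[Baraud]\label{B}
Let $S$ be a linear space of dimension $D$ with two norms $\|\ \|_2$ and $\|\ \|_\infty$. Let $T\ni t_0$ be a countable subset of $\{t:\|t-t_0\|_2\le v,\ c\|t-t_0\|_\infty\le b\}$. Suppose that the centered variables $(X_t)_{t\in T}$ satisfy
\[
\log\E e^{\lambda(X_t-X_s)}\le\frac{\lambda^2\|t-s\|_2^2}{2(1-\lambda c\|t-s\|_\infty)},\qquad 0\le\lambda<\frac1{c\|t-s\|_\infty}.
\]
Then $Z=\sup_{t\in T}(X_t-X_{t_0})$ satisfies, with $\kappa=18$,
\begin{equation}\label{kappa}
\P\left[Z\ge\kappa\left(v\sqrt{D+x}+b(D+x)\right)\right]\le e^{-x},\qquad\forall x\ge0.
\end{equation}
\end{thm}

We ask for the best bound that these assumptions allow, and answer in two parts.

The first part concerns the shape of the bound. For $D\ge3$ we compute the worst tail of $Z$ up to a factor $C^D$, for all $v$, $b$ and all levels. It follows that the order in \eqref{kappa} is not always right: when $b/v$ is very large, the correct threshold is of order $Db^{1-2/D}v^{2/D}e^{x/D}$. For large $x$, the correct threshold is that of Bernstein's inequality for one variable, with $x$ increased by $(D-1)\log(1+x/D)+O(D)$. On a convex index set the coefficient $D-1$ is halved, whatever the norms.

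The second part concerns constants. For a convex index set and a Euclidean norm, \eqref{kappa} holds with $\kappa=2$ and with no smaller constant. We also find the optimal threshold and a process which nearly attains it. For arbitrary sets and norms we do not determine the best $\kappa$; we show that it lies in $[2,3.5]$.

\subsection{Earlier bounds on suprema}
The standard extension of Theorem~\ref{B} is generic chaining with two distances, see Talagrand (2005) and, for tail bounds, Dirksen (2015). Van de Geer \& Lederer (2013) give related bounds through an Orlicz norm. These results adapt to the geometry of $T$. On a full ball with proportional norms, however, they return the order of \eqref{kappa}, and they do not aim at optimal constants. For $b=0$, recent comparison theorems bound subgaussian vectors and processes by Gaussian ones up to a universal factor, see Song \& Talagrand (2026) and Section~6.4 of the preprint arXiv:2612.31552.

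More is known when $t\mapsto X_t$ is linear. Hsu, Kakade \& Zhang (2012) and Spokoiny (2013) obtain bounds of $\chi^2$ type for Euclidean norms, and Lata{\l}a \& Nayar (2020) obtain moment bounds for all norms. Their proofs rely on linearity, and our examples show that nonlinear processes can be larger.

Several of our tools come from elsewhere. The study of the worst process under an increment condition, with lower bounds given by randomly placed bumps, goes back at least to Talagrand (1990). Bounds with an exact exponential term and a polynomial prefactor are classical for Gaussian and empirical processes (Talagrand, 1994). Our treatment of convex sets rests on a covering theorem of Arya, da Fonseca \& Mount (2024). Bounding an increment at a randomly perturbed point by a change of measure is the PAC-Bayesian method, which was combined with chaining by Audibert \& Bousquet (2007) and Asadi, Abbe \& Verd\'u (2018). To our knowledge, the two-sided estimate \eqref{tail}, the constant $2$, the threshold \eqref{Phi} and the curve and process behind them are new.

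\subsection{Organisation and notation}
Section~\ref{general} deals with arbitrary norms, Section~\ref{euclid} with the Euclidean case, and Section~\ref{proofs} contains the proofs. We fix $v>0$ and $b\ge0$. For $0\le\lambda<1/b$ and $y\ge0$, with $1/0=+\infty$, we put
\[
\psi(\lambda)=\frac{v^2\lambda^2}{2(1-b\lambda)},\qquad
\beta(y)=v\sqrt{2y}+by,\qquad
\omega(y)=\min\left\{1,\frac{v^2(1+y)}{b^2}\right\}.
\]
Recall that $\beta(y)=\inf_{\lambda}(\psi(\lambda)+y)/\lambda$. The function $\beta$ is concave and increasing, with $a\beta(y)\le\beta(ay)$ for $a\in[0,1]$ and $a\beta(y)\le\beta(a^2y)$ for $a\ge1$. The letters $C,C_0,C_1,\dots$ denote universal constants larger than $1$, and $C$ may change from line to line. Euclidean norms are written $|\ |$.

\section{Optimal deviation bounds for arbitrary norms}\label{general}

It is enough to work with one norm.

\begin{Ass}\label{A}
The space $(S,\|\ \|)$ has dimension $D$ and unit ball $B$. We have $0\in T\subset K\subset B$ with $T$ countable. The process $(X_t)_{t\in K}$ satisfies $X_0=0$ and, for all $s\ne t$ in $K$,
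\begin{equation}\label{mgf}
\E e^{\lambda\Delta_{s,t}}\le e^{\psi(\lambda)}\quad\forall\lambda\in[0,1/b),\qquad\text{where }\Delta_{s,t}=\frac{X_t-X_s}{\|t-s\|}.
\end{equation}
\end{Ass}

We set $Z=\sup_{t\in T}X_t$. The hypotheses of Theorem~\ref{B} imply Assumption~\ref{A} with $K=T$: move $t_0$ to $0$, subtract $X_{t_0}$ and take $\|t\|=\max\{\|t\|_2/v,c\|t\|_\infty/b\}$. (The second term is dropped if $c=0$, and $T=\{t_0\}$ if $c>0=b$.) Conversely, Assumption~\ref{A} gives those hypotheses with $\|\ \|_2=v\|\ \|$, $\|\ \|_\infty=\|\ \|$ and $c=b$.

We speak of the \emph{convex case} when $K$ is closed and convex. We set $\alpha=(D-1)/2$ in the convex case and $\alpha=D-1$ in the general case.

\begin{thm}\label{main}
{\rm(i)} Under Assumption~\ref{A},
\[
\P\left[Z\ge3v\sqrt{D+x}+3.5\,b(D+x)\right]\le e^{-x},\qquad\forall x\ge0.
\]
{\rm(ii)} Let $D\ge3$, $y>0$ and
\[
H(y)=\omega(y)\,e^{-y}\left(1+\frac yD\right)^{\alpha}\left(1+\frac Dy\right)^{D}.
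\]
Both in the general case and in the convex case,
\begin{equation}\label{tail}
\min\left\{\tfrac12,\ C^{-D}H(y)\right\}\le\sup\P\left[Z\ge v\sqrt{2y}+by\right]\le C^DH(y).
\end{equation}
The supremum runs over all norms, sets and processes of the case considered which satisfy Assumption~\ref{A} with the given $D,v,b$.
\end{thm}

Part (i) is classical chaining with some care for constants. It allows one to replace $\kappa^2=324$ by $12.25$ in the bound on $\chi^2$-type variables from which Baraud's penalties are calibrated. The substance of the theorem is (ii).

\subsection{Connections with Baraud's bound}

\begin{cor}\label{cor}
Let $D\ge3$ and $x\ge0$, and suppose that Assumption~\ref{A} holds.

{\rm(a)} We have $\P[Z\ge\beta(x+\alpha\log(1+x/D)+CD)]\le e^{-x}$, and $\alpha$ cannot be lowered.

{\rm(b)} If $v\le b$, then $\P[Z\ge CDb^{1-2/D}v^{2/D}e^{x/D}]\le e^{-x}$. For $1\le x\le2\log(b/v)$, this threshold is optimal up to a universal factor.
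\end{cor}

For fixed $D,b,x$, the threshold in (b) tends to $0$ with $v$, whereas that of \eqref{kappa} stays above $18bD$. On the other hand, if $b\le ve^D$, then \eqref{tail} provides processes for which $Z\ge bD/C$ with probability at least $1/3$. In that range the term $bD$, which separates \eqref{kappa} from the bounds given by concentration inequalities, cannot be removed.

\section{The exact constant in the Euclidean case}\label{euclid}

The \emph{Euclidean case} is the convex case with a Euclidean norm. It includes the examples of Section~2.1 of Baraud (2010). For $x>0$ and $\theta\ge0$, put $y=x+D\theta$ and
\begin{equation}\label{chi}
\chi(\theta)=\beta(y),\qquad n(\theta)=\sqrt{\chi(\theta)\chi'(\theta)}=\sqrt{D\left(v^2+\tfrac32vb\sqrt{2y}+b^2y\right)}.
\end{equation}
Since $n$ is nondecreasing, the function $\chi^2-(e^{2\theta}-1)n^2$ decreases strictly from $\beta(x)^2$ to $-\infty$. Let $\theta_0$ be its zero and define
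\begin{equation}\label{Phi}
\Phi(x)=2n(\theta_0)\sinh\theta_0+2\int_{\theta_0}^\infty n(\theta)e^{-\theta}\,d\theta.
\end{equation}

\begin{thm}\label{exact}
In the Euclidean case, Assumption~\ref{A} implies that for all $D\ge1$ and $x>0$,
\begin{align}
\P\left[Z\ge2\left(v\sqrt{D+x}+b(D+x)\right)\right]&\le e^{-x},\label{two}\\
\P\left[Z>\Phi(x)\right]&\le e^{1/8}e^{-x}.\label{up}
\end{align}
Conversely, for all $D\ge4$ and $x>0$, some process on the Euclidean unit ball satisfies Assumption~\ref{A} and
\begin{equation}\label{low}
\P\left[Z\ge\left(1-\frac3D\right)\Phi(x)\right]\ge\frac{\omega(x)}{CD}\,e^{-x}.
\end{equation}
The factor $2$ in \eqref{two} cannot be replaced by a smaller constant.
\end{thm}

\emph{The subgaussian case.} For $b=0$, formula \eqref{Phi} reads
\begin{equation}\label{rho}
\Phi(x)=v\sqrt D\left(\rho+\frac1\rho\right),\qquad\text{where }\rho>1\text{ and }\rho^2-1-2\log\rho=\frac{2x}D.
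\end{equation}
Here $v\sqrt D\rho$ is Chernoff's threshold for the linear Gaussian process. Nonlinearity therefore costs the extra term $v\sqrt D/\rho$, which doubles the supremum when $x=o(D)$.

\emph{The exponential case.} For $v=b$, $D\to\infty$ and $x=o(D)$, we have $\theta_0\to0$ and $n(\theta)\sim bD\sqrt\theta$, so that $\Phi(x)\sim\sqrt\pi\,bD$.

We do not know whether \eqref{two} holds in the convex case for every norm.

\section{Proofs}\label{proofs}

We often use the volume bound: in a ball of radius $r$, a set of points with mutual distances larger than $\epsilon$ has at most $(1+2r/\epsilon)^D$ elements.

\subsection{Control of one increment}
Set $g(y)=e^y/\omega(y)$ for $y>0$ and $g(0)=0$. For $0\le y'\le y$ we have $\omega(y)\le(1+y-y')\omega(y')$, hence
\begin{equation}\label{g}
g(y')\le2e^{-(y-y')/2}g(y).
\end{equation}

\begin{lem}\label{one}
{\rm(a)} Under \eqref{mgf}, $\E\Delta_{s,t}^2\le v^2$, and $\P[\Delta_{s,t}\ge\beta(y)]\le C_0/g(y)$ for $y\ge1$.

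{\rm(b)} For $y\ge0$ and $0<\lambda<1/b$, we have $\cosh(\lambda\beta(y))-1\le C_0\,g(y)(e^{\psi(\lambda)}-1)$.
\end{lem}

\begin{proof}
Write $u=\lambda\beta(y)$ and $\psi=\psi(\lambda)$, and note that $\cosh u-1=\frac12e^u(1-e^{-u})^2$.

(a) Applying \eqref{mgf} to $(s,t)$ and $(t,s)$ gives $\E\cosh(\lambda\Delta_{s,t})-1\le e^\psi-1$. Letting $\lambda\to0$ bounds the second moment. If $\omega(y)=1$, the tail bound is Chernoff's. Otherwise take $\lambda=y/(b(1+y))$. Then $\psi\le\omega(y)/2$ and $u\ge y^2/(1+y)\ge\max\{y-1,1/2\}$. Thus $e^\psi-1\le\omega(y)$ and $\cosh u-1\ge e^y/C$, and Markov's inequality concludes.

(b) Let $y>0$ and $\delta=1-b\lambda$. Then $u=y-\delta y+2\sqrt{\delta y\psi}$, so that
\[
u\le y+\psi\qquad\text{and}\qquad u\le y-\delta y/2+2\psi.
\]
The first inequality settles the case $\psi\ge1/2$. If $\psi<1/2$, we use
\[
\frac{\cosh u-1}{\psi}\le\frac{\beta(y)^2}{v^2}\,\delta e^u\min\{1,u^{-2}\},\qquad\frac{\beta(y)^2}{v^2}\le\frac{6(1+y)^3}{\omega(y)}.
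\]
It remains to see that $\delta e^u\min\{1,u^{-2}\}\le Ce^y(1+y)^{-3}$. This is clear if $u\le(1+y)/2$. Otherwise $u^{-2}\le4(1+y)^{-2}$ and $\delta e^u\le e^{y+1}\delta e^{-\delta y/2}\le Ce^y/(1+y)$.
\end{proof}

All our examples are built as follows.

\begin{lem}\label{recipe}
Let $(F_t)_{t\in K}$ be a process with $F_0=0$ and $\sup_TF_t\ge z>0$. Suppose that for all $s\neq t$ there is a variable $W_{s,t}\ge0$ such that
\[
|F_t-F_s|\le\|t-s\|\beta(W_{s,t})\ \text{ a.s.},\qquad\E g(W_{s,t})\le M.
\]
Then some process satisfies Assumption~\ref{A} and $\P[Z\ge z]\ge p=\frac12\min\{1,(C_0M)^{-1}\}$.
\end{lem}

\begin{proof}
Take $X=\sigma F$, where $\sigma$ is independent of $F$ and equals $1,-1,0$ with probabilities $p,p,1-2p$. By Lemma~\ref{one}(b), $\E e^{\lambda\Delta_{s,t}}\le1+2pC_0M(e^{\psi(\lambda)}-1)\le e^{\psi(\lambda)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(i)}\label{nets}
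By monotone convergence, it suffices to bound the Laplace transform of $Z$ for finite $T$. Fix $q\in(0,1)$. Let $T_0=\{0\}$ and, for $k\ge1$, let $T_k$ be a maximal subset of $T$ with mutual distances larger than $q^k$. Then $T_k=T$ for large $k$. Link each $t\in T_{k+1}$ to a parent $t^-\in T_k$ with $\|t-t^-\|\le q^k$, and call this a link of level $k$.

Put $M_k=\max_{t\in T_{k+1}}q^{-k}(X_t-X_{t^-})$. Then $Z\le\sum_kq^kM_k$, the sum being finite, and
\[
\E e^{\lambda M_k}\le(1+2q^{-k-1})^De^{\psi(\lambda)}\le q^{-kD}(1+2/q)^De^{\psi(\lambda)}.
\]
H\"older's inequality with weights $(1-q)q^k$ gives
\[
\log\E e^{\lambda(1-q)Z}\le\psi(\lambda)+D\left[\log\left(1+\frac2q\right)+\frac q{1-q}\log\frac1q\right].
\]
For $q=0.19$ the bracket is smaller than $2.835$. Hence $\P[0.81Z\ge\beta(x+2.835D)]\le e^{-x}$. We conclude since $\sqrt{5.67}/0.81<3$ and $2.835/0.81=3.5$.

\subsection{Chains of almost minimal length}
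To keep Bernstein's constants, we need chains whose total length is close to $1$. In the convex case we use the following result. It is the covering theorem of Arya, da Fonseca \& Mount (2024), for the expansion factor $2$ and a body centered at its centroid.

\begin{thm}[Arya, da Fonseca \& Mount]\label{AFM}
Let $K'\subset\R^D$ be a convex body with centroid $0$, and let $\eta\in(0,1]$. Then $K'$ is covered by at most $C^D\eta^{-(D-1)/2}$ sets $p+M$, where $M$ is a convex body symmetric about $0$, depending on the set, and $p+2M\subset(1+\eta)K'$.
\end{thm}

\begin{lem}\label{chains}
Let $D\ge2$ and $\eta\in(0,1]$. To each $t\in T$ one can attach points $0=\gamma_0(t),\gamma_1(t),\dots$ of $K$ such that
\[
\|\gamma_k(t)-t\|\le5\cdot2^{-k},\qquad\sum_{k\ge0}\|\gamma_{k+1}(t)-\gamma_k(t)\|\le1+15\eta,
\]
and the pair $(\gamma_k(t),\gamma_{k+1}(t))$ takes at most $C^{(k+1)D}\eta^{-\alpha}$ values as $t$ varies.
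\end{lem}

\begin{proof}
\emph{General case.} Split $T$ into the shells $\{t\in T:\delta\le1+\eta-\|t\|<2\delta\}$, where $\delta=2^j\eta\le2$ and $j\ge0$. In each shell, take a maximal set with mutual distances larger than $\delta/2$. The balls of radius $\delta/4$ around its points are disjoint and lie in an annulus of outer radius at most $2$ and width at most $3\delta/2$. Their number is therefore at most $D2^{D-1}(3\delta/2)(4/\delta)^D\le C^D\delta^{1-D}$.

These points are the centers of a partition of the shell into cells of radius $\delta/2$, the cells of generation $1$. Recursively, split a cell of generation $k$ into at most $5^D$ cells of radius $2^{-k-1}\delta$, each containing its center. Let $\gamma_k(t)$ be the center of the cell of generation $k$ containing $t$. The total length is at most $(1+\eta-\delta)+\sum_{k\ge1}2^{-k}\delta=1+\eta$. The $k$th pair is determined by a cell of generation $k+1$, and we sum over $j$ to count these cells.

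\emph{Convex case.} Passing to the span of $K$, we may assume that $K$ is a convex body. Let $o$ be its centroid and $\varphi(t)=o+(t-o)/(1+\eta)$, so that $\|\varphi(t)-t\|\le2\eta$ on $K$. By Theorem~\ref{AFM}, $\varphi(K)$ is covered by at most $C^D\eta^{-\alpha}$ sets $p+M$ with $p+2M\subset K$. For each of them choose $N\subset M$ with at most $5^D$ elements and $M\subset N+M/2$.

For $t\in T$, choose a set $p+M$ containing $\varphi(t)$ and digits $f_j\in N$ such that
\[
\varphi(t)=p+\sum_{j\ge0}2^{-j}f_j=\sum_{j\ge0}2^{-j-1}(p+2f_j).
\]
Let $k_0$ be the least integer with $2^{-k_0}\le\eta$. For $k\le k_0$ put $\gamma_k(t)=\sum_{j<k}2^{-j-1}(p+2f_j)$. This point lies in $K$, because $0$ and all the $p+2f_j$ do. Moreover $\|\gamma_k(t)-t\|\le2^{-k}+2\eta\le5\cdot2^{-k}$.

For $k>k_0$, let $\gamma_k(t)$ be a fixed representative of the points of $T$ having the same set $p+M$ and the same digits $f_0,\dots,f_{k-1}$ as $t$. Then $\|\gamma_k(t)-t\|\le4\cdot2^{-k}$. The links with $k<k_0$ have total length at most $1$, and the others at most $15\cdot2^{-k_0}$. The $k$th pair is determined by $p+M$ and $f_0,\dots,f_k$.
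\end{proof}

\subsection{Proof of Theorem~\ref{main}(ii)}
Up to factors $C^{\pm D}$, $H(y)$ equals $\omega(y)(D/y)^D$ for $y\le D$ and $(y/D)^\alpha/g(y)$ for $y\ge D$.

\emph{Upper bound for $y\le D$.} If $v\ge b$, then $H(y)\ge e^{-D}$ and there is nothing to prove. Let $v<b$. For finite $T$, use the links of Section~\ref{nets} with $q=1/2$. There are at most $(5\cdot2^k)^D$ of them at level $k$. Given an integer $m\ge0$, set
\[
a_k=bD\,2^{-5(m-k)/4}\quad(k<m),\qquad a_k=\beta(2D(k-m+1))\quad(k\ge m).
\]
Since $\beta(u)\le2bu$ for $u\ge2$, we have $\sum_k2^{-k}a_k\le C_1bD2^{-m}$. By Lemma~\ref{one}(a), the probability that some link of level $k$ has $\Delta>a_k$ is at most
\[
5^D2^{mD}\frac{v^2}{b^2}\times
\begin{cases}2^{-(D-5/2)(m-k)}&\text{if }k<m,\\ 2C_0(2/e)^{D(k-m)}&\text{if }k\ge m.\end{cases}
\]
As $D\ge3$, summing gives $\P[Z>C_1bD2^{-m}]\le C5^D2^{mD}v^2/b^2$, and this extends to countable $T$. Take the least $m$ with $C_1D2^{-m}<y$. The claim follows from $2^m\le2C_1D/y$, $\beta(y)\ge by$ and $v^2/b^2\le\omega(y)$.

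\emph{Upper bound for $y\ge D$.} Let $y_0\ge D$. Apply Lemma~\ref{chains} with $\eta=D/y_0$, and put $y_k=y_0+C_2kD$. If $C_2$ is large enough, Lemma~\ref{one}(a) and \eqref{g} show that, outside an event of probability at most
\[
\sum_{k\ge0}C^{(k+1)D}\eta^{-\alpha}\frac{C_0}{g(y_k)}\le C_3^D\,\frac{(y_0/D)^\alpha}{g(y_0)},
\]
every nontrivial $k$th link satisfies $\Delta\le\beta(y_k)$. Also $X_{\gamma_k(t)}\to X_t$ a.s., since $\sum_k\E|X_{\gamma_k(t)}-X_t|<\infty$.

Let $\ell_k\le C2^{-k}$ be the lengths of the links of $t$, with $\ell_0$ increased so that they sum to $L=1+15\eta$. Outside the exceptional event, concavity gives
\[
X_t\le\sum_k\ell_k\beta(y_k)\le L\beta(y_0+CD)\le\beta\left(L^2(y_0+CD)\right)\le\beta(y_0+C_4D).
\]
For $y\ge(C_4+2)D$ we take $y_0=y-(C_4+1)D$. For $D\le y\le(C_4+2)D$, the bound already proved at $y=D$ suffices.

\emph{Lower bound for $y\le D$.} Take $K=B$ for any norm, and $T$ dense in $B$. Let $r=\beta(y)/\beta(4D)\le1/2$, let $U$ be uniform on $B\setminus rB$, and put
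\[
F_t=\beta(4D)(r-\|t-U\|)_+.
\]
Then $F_0=0$ and $\sup_TF_t=\beta(y)$. Take $W_{s,t}=4D$ if $U$ is within distance $r$ of $s$ or $t$, and $W_{s,t}=0$ otherwise. Lemma~\ref{recipe} applies with $M=4r^Dg(4D)$, and $a=(C_0M)^{-1}$ satisfies $a\ge C^{-D}\omega(y)r^{-D}$.

If $by\ge v\sqrt{2y}$, then $r\le y/D$ and we are done. Otherwise $r^2\le8v^2y/\beta(4D)^2\le\omega(0)y/D$. Then $a^2\ge C^{-2D}\omega(0)^{2-D}(D/y)^D\ge C^{-2D}(D/y)^D$, and we use $\min\{1,a\}\ge\min\{1,a^2\}$.

\emph{Lower bound for $y\ge D$.} Let $\zeta\in[0,1]$ be a variable with $\P[\zeta\le r]\le(2r)^\alpha$ for all $r>0$. By \eqref{g},
\[
\E g(y(1-\zeta))\le2g(y)\E e^{-y\zeta/2}\le2g(y)\Gamma(\alpha+1)(4/y)^\alpha\le M,
\]
where $M=2g(y)(4D/y)^\alpha$. Similarly $g(y/2)\le2e^{-y/4}g(y)\le M$. It suffices to apply Lemma~\ref{recipe} with this $M$ and $z=\beta(y)$.

In the general case, use the supremum norm on $\R^D$. Let $T=K$ consist of $0$ and the rational points of the face $\{1\}\times[-1,1]^{D-1}$. With $U$ uniform on this face, put $F_t=\beta(y)(1-\|t-U\|/2)$ for $t\ne0$. For two points of the face take $W_{s,t}=y/2$. For the pair $(0,t)$ take $W_{0,t}=y(1-\zeta)$ with $\zeta=\|t-U\|/2$.

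In the convex case, let $T$ be dense in the Euclidean ball, $U$ uniform on the sphere and $F_t=\beta(y)\ip{t,U}$. Take $W_{s,t}=y(1-\zeta)$, where $\zeta=1-|\ip{h,U}|$ and $h=(t-s)/|t-s|$. The variable $1-\ip{h,U}^2$ is at most $2\zeta$ and has density proportional to $u^{\alpha-1}(1-u)^{-1/2}$ on $(0,1)$. Its distribution function is therefore at most $u^\alpha$, as required.

\subsection{Proof of Corollary~\ref{cor}}
(a) For $y=x+\alpha\log(1+x/D)+C_5D$ we have $1+y/D\le(2+C_5)(1+x/D)$. Thus $C^DH(y)\le[2C(2+C_5)e^{-C_5}]^De^{-x}\le e^{-x}$ if $C_5$ is large. A smaller coefficient than $\alpha$ would contradict the lower bound in \eqref{tail} as $x\to\infty$.

(b) With $u=y/D$,
\[
H(y)\le\frac{v^2}{b^2}\left[\frac{(1+u)^3e^{-u}}u\right]^D\le\frac{v^2}{b^2}\left(\frac4u\right)^D.
\]
Let $r=(e^xv^2/b^2)^{1/D}$ and take $y=4CDr$. Then $C^DH(y)\le e^{-x}$, and $\beta(y)\le3by$ because $y\ge v^2/b^2$. If $1\le x\le2\log(b/v)$, take instead $y=Dr/(3C)\le D$. Then $C^{-D}H(y)\ge(3/e)^De^{-x}$, so the left side of \eqref{tail} exceeds $e^{-x}$, while $\beta(y)\ge by$.

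\subsection{The optimal curve}\label{curve}
In the Euclidean case we replace the chain by a random image of one curve in $\R^3$. Let $\chi\ge0$ and $n>0$ be functions on $[\theta_0,\infty)$, where $\theta_0\ge0$. Assume that $n$ is nondecreasing with a bounded continuous derivative, and that
\[
(\chi^2)'=2n^2,\qquad\chi^2(\theta_0)=(e^{2\theta_0}-1)n^2(\theta_0).
\]
This holds for \eqref{chi}, and also for $\chi=\sqrt{2\theta}$, $n=1$, $\theta_0=0$. Define $P$, $R$ and $Q\ge0$ by
\[
P(\theta_0)=e^{\theta_0}n(\theta_0),\quad P'=e^{-\theta}(n+n'),\quad R=e^\theta n-P,\quad Q^2=\chi^2+n^2-P^2.
\]
Both $R$ and $Q^2$ vanish at $\theta_0$, and
\[
R'=(e^{2\theta}-1)P',\qquad(Q^2)'=2P'R.
\]
Hence they are positive for $\theta>\theta_0$, and $Q'=P'R/Q$ there. Moreover $(R^2)'=(e^{2\theta}-1)(Q^2)'$, which gives $R^2\le(e^{2\theta}-1)Q^2$. For each $\theta>\theta_0$ there is therefore a unit vector of the form
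\[
\nu=(e^{-\theta},\,-e^{-\theta}R/Q,\,\nu_3).
\]
Let $e_1,e_2,e_3$ be the canonical basis and set
\[
h=\frac{e^{-\theta}}n,\qquad w=-h'=\frac{P'}{n^2},\qquad\xi=(P,-Q,0),\qquad u=\xi-n\nu,
\]
\[
\gamma=e_1-h\xi=h\,(R,Q,0).
\]
The curve $\gamma$ runs from $\gamma(\theta_0)=0$ to $\gamma(\infty)=e_1$. We have $\ip{\gamma,\nu}=0$, $\ip{\xi,\nu}=n$ and $h\xi'=wn(\nu_1,\nu_2,0)$. Consequently
\begin{equation}\label{geom}
\gamma,u\in\nu^\perp,\qquad{\rm dist}(e_1,\nu^\perp)=e^{-\theta},\qquad|u|=\chi,\qquad\gamma'-wu\in\R e_3.
\end{equation}
In particular $|\gamma'|\le w\chi$, so $\gamma$ has finite length. Finally, integration by parts shows that
\begin{equation}\label{value}
\int_{\theta_0}^\infty w\chi^2\,d\theta=P(\infty)=2n(\theta_0)\sinh\theta_0+2\int_{\theta_0}^\infty ne^{-\theta}\,d\theta.
\end{equation}

\subsection{Proof of the upper bounds in Theorem~\ref{exact}}
Fix a curve as above and an event $A$ with $\P(A)=e^{-x'}>0$. Write $\E_A$ for the expectation given $A$. We shall prove that
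\begin{equation}\label{master}
\E_AZ\le\int_{\theta_0}^\infty\left[\beta(x'+D\theta)+\frac b2\left(e^{-2\theta}-e^{-4\theta}\right)\right]w\chi\,d\theta.
\end{equation}

\emph{Reductions.} We may assume that $T$ is finite and $S=\R^D$. Composing $X$ with the metric projection onto $K$, which is $1$-Lipschitz, extends it to $\R^D$ and preserves \eqref{mgf}. The process is Lipschitz in $L^2$, so it has a jointly measurable version with locally integrable paths. Convolution with a smooth, compactly supported probability density preserves \eqref{mgf}, by Jensen's inequality. As the support shrinks, $\max_T(X_t-X_0)$ converges to $Z$ in $L^1$. We may thus assume that the paths are smooth. By Fatou's lemma,
\begin{equation}\label{grad}
\E e^{\ip{\nabla X_t,a}}\le e^{\psi(|a|)}\qquad\text{for all }t\in\R^D\text{ and }|a|<1/b.
\end{equation}

Let $\tau\in T$ maximize $X$. Let $G_2,G_3$ have law $\mathcal N(0,I/D)$, with $X,G_2,G_3$ independent. Define a random linear map $L:\R^3\to\R^D$ by $Le_1=\tau$, $Le_2=G_2$ and $Le_3=G_3$. Then
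\[
Z=\int_{\theta_0}^\infty\ip{\nabla X_{L\gamma},L\gamma'}\,d\theta.
\]
Since $\E|\nabla X_{L\gamma}|^2\le Dv^2\,{\rm card}(T)$, we may integrate under $\E_A$. The point $L\gamma$ does not involve $G_3$, which is centered. By \eqref{geom}, we may therefore replace $L\gamma'$ by $wLu$ in the expectation. So \eqref{master} follows from the next lemma, applied to $\Pi=\nu^\perp$ and $f=u/\chi$.

\begin{lem}\label{link}
Let $\Pi\subset\R^3$ be a two-dimensional subspace at distance $e^{-\theta}$ from $e_1$, and let $r=\sqrt{1-e^{-2\theta}}$. For $\gamma,f\in\Pi$ with $|f|=1$,
\[
\E_A\ip{\nabla X_{L\gamma},Lf}\le\beta(x'+D\theta)+\frac b2r^2(1-r^2).
\]
\end{lem}

\begin{proof}
Choose an orthonormal basis $f_1,f_2$ of $\Pi$ with $\ip{f_1,e_1}=r$ and $\ip{f_2,e_1}=0$. Then $Lf_1=r\tau+\sqrt{1-r^2}\,G$ and $Lf_2=G'$, where $G,G'$ have law $\mathcal N(0,I/D)$ and $X,G,G'$ are independent. Given $X$, the pair $(Lf_1,Lf_2)$ has a positive density with respect to $\mu=\mathcal N(0,I/D)^{\otimes2}$. The logarithm of this density at the observed point is
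\[
\Lambda=D\theta+\frac{Dr^2}2\left(|\tau|^2-|G|^2\right)+Dr\sqrt{1-r^2}\,\ip{\tau,G}.
\]
Put $Y=|Lf|^2$, $a=\ip{f,f_1}$ and $\delta=1-|\tau|^2\in[0,1]$. A direct computation gives
\begin{equation}\label{moments}
\begin{gathered}
\E[\Lambda|X]=D\theta-\frac{Dr^2\delta}2\ge0,\qquad\E[Y|X]=1-a^2r^2\delta,\\
{\rm Cov}(Y,\Lambda|X)=a^2r^2(1-r^2)(1-2\delta)\le r^2(1-r^2).
\end{gathered}
\end{equation}

For $m>0$ define
\[
J=m+\frac b2(1+Y),\qquad N=\frac1J\left(\ip{\nabla X_{L\gamma},Lf}-\frac{v^2Y}{2m}\right).
\]
As $J\ge m+b\sqrt Y$, we have $\psi(\sqrt Y/J)\le v^2Y/(2mJ)$. By \eqref{grad}, if $(Lf_1,Lf_2)$ is replaced by a deterministic pair, then $e^N$ has expectation at most $1$. Changing the conditional law of that pair to $\mu$, we obtain
\[
\E\left[Je^{N-\Lambda}\right]\le\int J\,d\mu=m+b,\qquad\text{hence}\qquad\E_A\left[Je^{N-\Lambda-x'}\right]\le m+b.
\]
The inequality $e^z\ge1+z$ now yields
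\[
\E_A[JN]\le\E_A\left[J(x'+\Lambda)+m+b-J\right].
\]
We may assume that $G_2,G_3$ are independent of $(X,A)$. By \eqref{moments}, the conditional expectation of the last bracket given $X$ is at most
\[
(m+b)\left(x'+D\theta-\frac{Dr^2\delta}2\right)+\frac b2r^2(1-r^2)+\frac b2r^2\delta.
\]
The terms containing $\delta$ have a nonpositive sum, and $\E_AY\le1$. Therefore
\[
\E_A\ip{\nabla X_{L\gamma},Lf}\le\frac{v^2}{2m}+(m+b)(x'+D\theta)+\frac b2r^2(1-r^2).
\]
It remains to minimize over $m$.
\end{proof}

\emph{Proof of \eqref{up}.} Use the curve given by \eqref{chi} and take $A=\{Z>\Phi(x)\}$. If \eqref{up} fails, then $x'<x-1/8$. The bracket in \eqref{master} is then at most $\beta(x'+D\theta)+b/8\le\chi(\theta)$. By \eqref{value}, $\E_AZ\le\Phi(x)$, which contradicts the definition of $A$.

\emph{Proof of \eqref{two}.} Use $\chi=\sqrt{2\theta}$, $n=1$ and $\theta_0=0$, so that $w=e^{-\theta}$. By the Cauchy--Schwarz inequality,
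\[
\int_0^\infty\sqrt{2(x'+D\theta)}\sqrt{2\theta}\,e^{-\theta}\,d\theta\le2\sqrt{D+x'}.
\]
The coefficient of $b$ in \eqref{master} equals
\[
\sqrt{\frac\pi2}\left(x'+\frac{3D}2+\frac{3^{-3/2}-5^{-3/2}}2\right)\le1.26x'+1.88D+0.07\le2(D+x').
\]
Thus $\E_AZ\le2(v\sqrt{D+x'}+b(D+x'))$. If the event in \eqref{two} has positive probability, taking it as $A$ forces $x'\ge x$.

\subsection{Proof of the lower bounds in Theorem~\ref{exact}}
Let $P,Q,R$ be built from \eqref{chi}. Let $U$ be uniform on the unit sphere of $\R^D$ and let $T$ be dense in the unit ball. Define
\[
F_t=\sup_{\theta\ge\theta_0}\ell_\theta(t),\qquad\ell_\theta(t)=P(\theta)\ip{t,U}-Q(\theta)\,\big|t-\ip{t,U}U\big|.
\]
We have $F_0=0$ and, by \eqref{value}, $F_U=P(\infty)=\Phi(x)$. Since $F$ is lower semicontinuous, $\sup_TF_t\ge\Phi(x)$.

Fix a two-dimensional subspace $\Pi$ and define $\Theta$ by ${\rm dist}(U,\Pi)=e^{-\Theta}$. The squared distance has law ${\rm Beta}((D-2)/2,1)$, so $\Theta$ is exponential with rate $D-2$. We claim that, almost surely, $F$ is $\chi(\Theta)$-Lipschitz on $\Pi$.

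Let $t\in\Pi\setminus\{0\}$ and write $t=aU+a'U'$, where $a'>0$ and $U'$ is a unit vector orthogonal to $U$. As $P$ is bounded and $Q\to\infty$, the supremum is attained, and near $t$ it may be restricted to a compact set of values of $\theta$. So $F$ is locally Lipschitz on $\Pi\setminus\{0\}$, and continuous at $0$ by homogeneity. Let $\theta$ attain the supremum at $t$. Then
\[
\nabla\ell_\theta(t)=PU-QU'=e^\theta n\,U-(RU+QU'),\qquad|\nabla\ell_\theta(t)|^2=\chi^2+n^2.
\]
The vector $RU+QU'$ belongs to $\Pi$. Indeed, it vanishes if $\theta=\theta_0$. If $\theta>\theta_0$, then $P'a=Q'a'$, that is $aQ=a'R$, and the vector equals $(Q/a')t$. The gradient is thus at distance $n(\theta)e^{\theta-\Theta}$ from $\Pi$, and its projection onto $\Pi$ has squared norm
\[
\chi^2(\theta)+n^2(\theta)\left(1-e^{2(\theta-\Theta)}\right)\le\chi^2(\theta)+2n^2(\theta)(\Theta-\theta)\le\chi^2(\Theta).
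\]
The last step uses the convexity of $\chi^2$ on $[0,\infty)$. Now $\ell_\theta$ touches $F$ from below at $t$. Hence, wherever $F$ is differentiable along a line of $\Pi$, its derivative is that of the active $\ell_\theta$. This proves the claim.

Given $s\ne t$, choose $\Pi$ containing both. Since $(1-3/D)\chi(\Theta)\le\beta(x+(D-3)\Theta)$, Lemma~\ref{recipe} applies to $(1-3/D)F$ with
\[
W_{s,t}=x+(D-3)\Theta,\qquad\E g(W_{s,t})\le\frac{e^x}{\omega(x)}\,\E e^{(D-3)\Theta}=\frac{(D-2)e^x}{\omega(x)}.
\]
This gives \eqref{low}.

Finally, take $b=0$ and $x=1$. By \eqref{low} and \eqref{rho}, some process satisfies $\P[Z\ge2(1-3/D)v\sqrt D]\ge1/(CD)$. If \eqref{kappa} held in the Euclidean case with some $\kappa<2$, applying it with $x=2\log D$ would bound this probability by $D^{-2}$ for large $D$. This is impossible, and the proof is complete.

\end{document}
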